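\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pad}{\mathrm{pad}}

\title{When is the nearest neighbor rule minimax\\ for every marginal law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider binary classification on a separable metric space, with an $L$-Lipschitz regression function, no margin assumption, and an arbitrary marginal law $\mu$. For each $\mu$ separately, we compare the worst-case excess risk of a nearest neighbor rule that knows only $L$ with that of the best classifier that also knows $\mu$. We call the supremum of this ratio the \emph{price} of the space. We prove that the price is finite if and only if small ball probabilities control the metric entropy of Lipschitz functions from below, and that it is at most a constant times the padding modulus of the space. A normed space has a finite price if and only if its dimension $d$ is finite. The price then lies between the orders $\sqrt d$ and $d$, and has order $d$ for every $1$-unconditional norm. On a finite graph with least favorable edge lengths, it has the order of the logarithm of the Hadwiger number. For such graphs and for $\ell_p^d$, no choice of the number of neighbors improves these orders. Finally, in an infinite dimensional normed space, every classifier that does not know $\mu$ loses a factor of order $\sqrt n$ on some marginal law.
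\end{abstract}

\section{Introduction}

In supervised classification, one observes an i.i.d.\ sample $\mathcal S_n=(X_i,Y_i)_{1\le i\le n}$ and has to predict the label $Y\in\{0,1\}$ of a new input $X$. The problem is specified by the marginal law $\mu$ of $X$ and by the regression function $\eta(x)=\EE[Y\mid X=x]$. The nearest neighbor rule only requires a distance between inputs, and it is used on vectors, manifolds, networks and curves alike. The theory that supports this practice can be divided into three groups.

\begin{itemize}
\item \textit{Universal consistency.} Stone \cite{Stone} proved it in $\RR^d$. The complete separable metric spaces in which it holds are now characterized, through the work of Preiss \cite{Preiss}, C\'erou and Guyader \cite{CG} and Pestov \cite{Pestov}; see \cite{GPWW} for regression.
\item \textit{Minimax rates over a class of marginal laws.} Audibert and Tsybakov \cite{AT} treat compactly supported densities. Gadat, Klein and Marteau \cite{GKM} replace compactness with a minimal mass assumption and a tail assumption. They show that uniform consistency is lost when either one is dropped. For a linear tail function, they attain the minimax rate up to a logarithm with a number of neighbors that depends on the density. Local choices of this number are studied further in \cite{CBS,ZL}, and functional inputs in \cite{Meister}.
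\item \textit{Upper bounds for a given marginal law.} These are expressed through the small ball probabilities $\mu(B(x,r))$; see \cite{Kpotufe,CD,BDFM}. On the real line, the corresponding local rates are known to be optimal under regularity assumptions on the design \cite{Gaiffas,SZ}.
\end{itemize}

Optimality over a class only concerns its least favorable member. For the law that actually generates the data, another method could do much better, especially if unlabeled data reveal $\mu$. This comparison, made marginal by marginal, is the one used in \cite{BLP,DP} for Vapnik--Chervonenkis classes.

In this paper, we ask on which spaces the nearest neighbor rule is minimax for \emph{every} marginal law. The question comes from \cite{GKM}, whose authors look for necessary and sufficient conditions and regard small ball probabilities as dual to entropy. We show that this duality is a property of the space, which may fail, and that it is equivalent to the optimality of the rule. We work throughout with Lipschitz regression functions and a known Lipschitz constant. Our results concern the price $\pi(\Omega)$ of the space $\Omega$. This is the largest ratio between the worst-case excess risk of a locally tuned nearest neighbor rule and the minimax excess risk for known $\mu$ (Definition \ref{def:price}).

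\paragraph{A necessary and sufficient condition}
For any separable metric space, $\pi(\Omega)$ is finite if and only if an inequality between small balls and entropy holds (Theorem \ref{th:nsc}). It is also equivalent to a property that looks much weaker: the rule is uniformly consistent along every sequence of problems for which some classifier is. On the geometric side, we prove that
$$\pi(\Omega)\lesssim\pad(\Omega),$$
where $\pad(\Omega)$ is the padding modulus of the theory of metric embeddings (Theorem \ref{th:pad}). This identifies the order of the minimax risk for every marginal law on doubling spaces, and also on trees, planar graphs and hyperbolic spaces.

\paragraph{The order of the price}
We show that
$$\pi(\ell_p^d)\sim d\quad(1\le p\le\infty)\qquad\text{and}\qquad \sup_{\text{edge lengths}}\pi(G)\sim\log h(G),$$
where $h(G)$ is the size of the largest clique minor of the finite graph $G$ (Theorems \ref{th:norm} and \ref{th:graph}). Both lower bounds hold for any choice of the number of neighbors, even one that uses $\mu$ and the labels. For an arbitrary $d$-dimensional norm we obtain $\sqrt d\lesssim\pi\lesssim d$. On an infinite graph of bounded degree, the trivial bound on the price can be improved if and only if the graph has Yu's property A (Theorem \ref{th:A}).

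\paragraph{Non-consistency results}
In an infinite dimensional normed space, or on a family of graphs with arbitrary edge lengths that excludes no minor, every classifier that does not know $\mu$ has a constant excess risk on some problem whose minimax risk is of order $n^{-1/2}$ (Theorem \ref{th:non}). Hence, for normed spaces and for such families of graphs, the nearest neighbor rule is minimax for all marginal laws as soon as any single rule is.

\medskip
Section \ref{s:set} introduces the model, the rule and two assumptions on the space. Section \ref{s:gen} deals with general metric spaces, and Section \ref{s:ex} with normed spaces and graphs. Proofs and technical results are gathered in Appendix \ref{s:proofs}.

We write $\rho$ for the distance on $\Omega$ and $B(x,r)$ for a closed ball. The letters $c,C$ denote positive universal constants. We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. In particular, these symbols never hide a dependence on the dimension.

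\section{Statistical setting and nearest neighbor rules}\label{s:set}

\subsection{Classification with a given marginal law}

Let $(\Omega,\rho)$ be a separable metric space and $\mu$ a Borel probability measure on it. Let $\mathcal F_L$ be the set of $L$-Lipschitz functions $\eta:\Omega\to[0,1]$. The Bayes classifier is $\Phi^*=\one_{\{\eta>1/2\}}$, and a classifier $\Phi$ built from $\mathcal S_n$ has excess risk
$$\mathcal E(\Phi)=\PP(\Phi(X)\ne Y)-\PP(\Phi^*(X)\ne Y)=\EE\big[|2\eta(X)-1|\,\one_{\{\Phi(X)\ne\Phi^*(X)\}}\big].$$
We set
$$W_n(\Phi;\mu,L)=\sup_{\eta\in\mathcal F_L}\mathcal E(\Phi),\qquad \delta_n(\mu,L)=\inf_\Phi W_n(\Phi;\mu,L).$$
The infimum is taken once $\mu$ is fixed. It therefore includes all semi-supervised procedures, with any amount of unlabeled data. Testing two constant regression functions shows that $\delta_n(\mu,L)\gtrsim n^{-1/2}$.

\subsection{Nearest neighbor rules}

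Let $(X_{(i)}(x),Y_{(i)}(x))_{i\le n}$ be the sample ordered by distance to $x$, with ties broken by index. Put $D_k(x)=\rho(x,X_{(k)}(x))$. By a \emph{nearest neighbor rule} we mean any classifier of the form
\begin{equation}\label{eq:nn}
\Phi(x)=\one\Big\{\sum_{i=1}^n w_iY_{(i)}(x)>\frac12\Big\},\qquad w_1\ge\dots\ge w_n\ge0,\quad\sum_i w_i=1 .
\end{equation}
The weights may depend on $x$, on the labeled sample, on $L$ and on $\mu$.

Our positive results concern the \emph{balanced rule} $\widehat\Phi_n$, which gives equal weights to the first
$$\hat k(x)=\max\{k\le n:\ L D_k(x)\le k^{-1/2}\}$$
neighbors, with $\hat k(x)=1$ if this set is empty. It does not use $\mu$. This way of balancing bias and variance is that of \cite{Kpotufe}. When $\mu(B(x,r))$ is of order $f(x)r^d$, it selects about $(nf(x))^{2/(2+d)}$ neighbors, as the sliced rule of \cite{GKM} does up to a logarithm.

\subsection{The local rate and the price of a space}

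Define
$$\omega(x)=\omega_{n,\mu,L}(x)=1\wedge\inf\{t>0:\ nt^2\mu(B(x,t/L))\ge1\}.$$
Then $n^{-1/2}\le\omega\le1$. Inclusions of balls show that $\omega$ is $L$-Lipschitz. Since $r\mapsto\mu(B(x,r))$ is nondecreasing and right-continuous,
\begin{equation}\label{eq:omega}
\forall t\in(0,1)\qquad \omega(x)>t\iff nt^2\mu(B(x,t/L))<1 .
\end{equation}

\begin{prop}\label{pr:risk}
For all $\mu$, $n$, $L$, $\eta\in\mathcal F_L$ and $x\in\Omega$,
\begin{equation}\label{eq:point}
\PP\big(\widehat\Phi_n(x)\ne\Phi^*(x)\big)\le8\exp\Big(-\frac{(\eta(x)-1/2)^2}{8\omega(x)^2}\Big).
\end{equation}
Moreover, $W_n(\widehat\Phi_n;\mu,L)\sim\int\omega\,d\mu$.
\end{prop}

The upper bound is of a familiar type \cite{Kpotufe,CD,BDFM}. Our question is whether another classifier can have a risk much smaller than $\int\omega\,d\mu$.

\begin{defi}\label{def:price}
The \emph{price} of $\Omega$ is
$$\pi(\Omega)=\sup_{L>0}\pi(\Omega,L),\qquad\text{where}\quad \pi(\Omega,L)=\sup_{n,\mu}\frac{W_n(\widehat\Phi_n;\mu,L)}{\delta_n(\mu,L)}\ \ge1 .$$
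\end{defi}

\subsection{Assumptions on the space}

The first assumption says that a law which is spread over $N$ balls of radius $r$ leaves about $N$ degrees of freedom to functions that vary on the scale $r$.

\paragraph{Assumption A1} (Entropy assumption) \textit{There is an integer $K\ge16$ with the following property. Let $\nu$ be a probability measure and $r,N>0$, with $\sup_{x\in\Omega}\nu(B(x,r))\le1/N$. Then there are at least $e^{N/K}$ functions in $\mathcal F_{K/r}$ at mutual $L^1(\nu)$-distances at least $1/K$.}

\medskip
The second assumption is geometric. Let $\pad(\Omega,r)$ be the infimum of the $K\ge1$ for which every finitely supported measure has at least half of its mass in a union of sets with diameters at most $r$ and mutual distances at least $r/K$.

\paragraph{Assumption A2} (Padding assumption) \textit{$\pad(\Omega):=\sup_{r>0}\pad(\Omega,r)$ is finite.}

\medskip
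Suppose that each finite subset of $\Omega$ has a random partition into parts of diameter at most $r$, in which any given point is at distance at least $r/K$ from the other parts with probability at least $1/2$. Keeping only such points and averaging gives $\pad(\Omega,r)\le K$. These are the padded decompositions of \cite{GKL,LN}, and their known constructions give the following bounds.

\begin{ex}\label{ex:pad}\leavevmode
\begin{itemize}
\item If every ball is covered by $2^d$ balls of half its radius, with $d\ge1$, then $\pad(\Omega)\lesssim d$ \cite{GKL}. In particular, $\pad(\Omega)\lesssim d$ for every $d$-dimensional normed space.
\item Assumption \textbf{A2} holds if $\Omega$ has finite Assouad--Nagata dimension \cite{NS}. This covers metric trees and hyperbolic spaces \cite{LS}.
\item The shortest path metric of a finite connected graph with no $K_h$ minor satisfies $\pad(\Omega)\lesssim\log h$, whatever the edge lengths \cite{CF}.
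\end{itemize}
\end{ex}

\section{General metric spaces}\label{s:gen}

\subsection{A necessary and sufficient condition}

\begin{theo}\label{th:nsc}
For a separable metric space $\Omega$, the following are equivalent.
\begin{itemize}
\item[i)] $\pi(\Omega)<\infty$.
\item[ii)] For every sequence $(n_j,\mu_j,L_j)$ with $\delta_{n_j}(\mu_j,L_j)\to0$, we have $W_{n_j}(\widehat\Phi_{n_j};\mu_j,L_j)\to0$.
\item[iii)] Assumption \textbf{A1} holds.
\end{itemize}
If $K$ is the smallest constant in \textbf{A1}, then $\sqrt K\lesssim\pi(\Omega)\lesssim K^3$.
\end{theo}

Thus, if the rule is uniformly consistent whenever this is possible, it automatically has the optimal rate. The passage from entropy to classification risk is in the spirit of \cite{Yang}. Here it has to be carried out simultaneously at all the scales taken by $\omega$.

\subsection{Minimax rates under the padding assumption}

Padding gives a linear dependence on the constant, and a lower bound that is local around a given regression function.

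\begin{theo}\label{th:pad}
Assume that $P=\sup_{r\le1/L}\pad(\Omega,r)$ is finite. Then, for every $\mu$ and $n$,
$$\frac1P\int\omega\,d\mu\ \lesssim\ \delta_n(\mu,L)\ \le\ W_n(\widehat\Phi_n;\mu,L)\ \lesssim\ \int\omega\,d\mu .$$
In particular, $\pi(\Omega,L)\lesssim P$ and $\pi(\Omega)\lesssim\pad(\Omega)$. Moreover, for every $\eta_0\in\mathcal F_{L/2}$ with values in $[1/4,3/4]$,
\begin{equation}\label{eq:local}
\inf_\Phi\ \sup_{\eta\in\mathcal F_L:\ |\eta-\eta_0|\le\omega}\mathcal E(\Phi)\ \gtrsim\ \frac1P\int\omega\,\one\Big\{\Big|\eta_0-\frac12\Big|\le\frac{\omega}{256P}\Big\}\,d\mu .
\end{equation}
\end{theo}

On the set of functions in \eqref{eq:local}, inequality \eqref{eq:point} bounds the excess risk of $\widehat\Phi_n$ by
$$C\int\omega\exp\big(-c(\eta_0-1/2)^2/\omega^2\big)\,d\mu .$$
The margin of $\eta_0$ therefore enters both bounds through the ratio $|\eta_0-1/2|/\omega$.

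Theorem \ref{th:pad} and \eqref{eq:omega} immediately give a single exact condition in place of the minimal mass and tail assumptions of \cite{GKM}.

\begin{cor}
Assume \textbf{A2}, fix $L$, and let $\mathcal M$ be any family of marginal laws. Then $\sup_{\mu\in\mathcal M}\delta_n(\mu,L)\to0$ if and only if
$$\forall r>0\qquad\lim_{\epsilon\to0}\ \sup_{\mu\in\mathcal M}\ \mu\{x:\mu(B(x,r))<\epsilon\}=0 .$$
In that case $\widehat\Phi_n$ is uniformly consistent over $\mathcal M$ and $\mathcal F_L$.
\end{cor}

\begin{rem}
A finite price does not imply universal consistency. The Heisenberg group is doubling, so its price is finite, but the $k$-nearest neighbor rule is not universally consistent on it \cite{Pestov}.
\end{rem}

\section{Normed spaces and graphs}\label{s:ex}

A graph is always connected. Once positive edge lengths are chosen, we identify it with its vertex set, equipped with the shortest path distance. The Hadwiger number $h(G)$ is the largest $h$ such that $K_h$ is a minor of $G$.

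\subsection{Non-consistency results}

\begin{theo}\label{th:non}
Fix $n$. Let $\Omega$ be either an infinite dimensional separable normed space, or a finite graph with $h(G)\ge h_0(n)$ and suitably chosen edge lengths, where $h_0(n)$ depends only on $n$. There is a finite family $\mathcal M$ of laws on $\Omega$ such that
$$\max_{\mu\in\mathcal M}\delta_n(\mu,1)\lesssim\frac1{\sqrt n}\qquad\text{and}\qquad\inf_\Phi\max_{\mu\in\mathcal M}W_n(\Phi;\mu,1)\ge\frac14 .$$
\end{theo}

The factor $\sqrt n$ is the largest possible. Together with Theorem \ref{th:pad}, this yields a dichotomy. In finite dimension, or when a minor is excluded, the balanced rule loses a bounded factor. Otherwise, every rule that does not know $\mu$ loses the maximal factor.

\subsection{Finite dimensional normed spaces}

A norm on $\RR^d$ is $1$-unconditional if it is invariant under changes of sign of the coordinates.

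\begin{theo}\label{th:norm}
Let $\Omega$ be a normed space of dimension $d$.
\begin{itemize}
\item[i)] We have $\sqrt d\lesssim\pi(\Omega)\lesssim d$. If the norm is $1$-unconditional, then $\pi(\Omega)\sim d$. These lower bounds are attained with $L=1$ by the uniform law on a parallelepiped, for every $n\ge C^d$.
\item[ii)] If $\Omega=\ell_p^d$ with $1\le p\le\infty$, there exist $n,\mu,L$ such that every rule $\Phi$ of the form \eqref{eq:nn} satisfies $W_n(\Phi;\mu,L)\gtrsim d\,\delta_n(\mu,L)$.
\end{itemize}
\end{theo}

\begin{ex}
Let $\mu$ be uniform on $[-1,1]^d$, with the norm $d^{-1/p}\|\cdot\|_p$. Since $\mu(B(x,t))\ge(t/2)^d$ on the cube for $t\le1$, we have $\omega\le2n^{-1/(2+d)}$ there. Theorem \ref{th:pad} and the proof of Theorem \ref{th:norm} then give, for $n\ge C^d$,
$$W_n(\widehat\Phi_n;\mu,1)\sim n^{-\frac1{2+d}}\qquad\text{and}\qquad\delta_n(\mu,1)\sim\frac1d\,n^{-\frac1{2+d}} .$$
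\end{ex}

\subsection{Graphs}

\begin{theo}\label{th:graph}
For every finite graph $G$ with at least two vertices,
$$\sup_{\text{edge lengths}}\pi(G)\sim\log h(G).$$
Moreover, there exist edge lengths and $n,\mu,L$ such that every rule $\Phi$ of the form \eqref{eq:nn} satisfies $W_n(\Phi;\mu,L)\gtrsim\log h(G)\,\delta_n(\mu,L)$.
\end{theo}

We finally consider an infinite graph $G$ of bounded degree, with unit edge lengths. Singletons show that $\pad(G,r)\le\max(1,r)$, so that $\pi(G,L)\lesssim1/L$ for $L\le1$. By \cite{CTWY,BNSWW,Elek}, Yu's property A is equivalent to each of the following statements.
\begin{itemize}
\item \textit{Metric sparsification:} $\pad(G,r)=o(r)$ as $r\to\infty$.
\item \textit{Uniform local amenability:} for all $R,\epsilon>0$ there is an $S$ such that every nonempty finite $F\subset G$ has a subset $E$ of diameter at most $S$ with
$$|\{x\in F\setminus E:\rho(x,E)\le R\}|<\epsilon|E|.$$
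\end{itemize}

\begin{theo}\label{th:A}
Let $G$ be an infinite graph of bounded degree with unit edge lengths. If $G$ has property A, then $L\,\pi(G,L)\to0$ as $L\to0$. Otherwise, $\inf_{L\le1}L\,\pi(G,L)>0$.
\end{theo}

Some form of padding is therefore necessary for a finite price. We do not know whether \textbf{A1} implies \textbf{A2}, nor whether the price has order $d$ for every $d$-dimensional norm.

\appendix
\section{Proofs}\label{s:proofs}

Multiplying the distance by $L$, we assume that $L=1$ in the proofs of Theorem \ref{th:pad}, of Proposition \ref{pr:risk}, and of the implication iii) $\Rightarrow$ i) in Theorem \ref{th:nsc}. We use the methods of Assouad and Fano (see \cite{Tsybakov}), together with
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathcal B(a),\mathcal B(b))\le7(a-b)^2\qquad\text{for }a,b\in[1/5,4/5].
\end{equation}

\subsection{Proofs of the minimax lower bounds}

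\subsubsection{Slices of the space}

For $j\ge0$, let
$$t_j=2^{-j},\qquad V_j=\{t_j/2<\omega\le t_j\},\qquad m_j=\mu(V_j),$$
and put $V_{-1}=\emptyset$, $m_{-1}=0$. Only finitely many slices are nonempty. By \eqref{eq:omega},
\begin{equation}\label{eq:slice}
\forall x\in V_j\qquad\mu(B(x,t_j/2))<\frac4{nt_j^2}.
\end{equation}
Since $\omega$ is $1$-Lipschitz, $\rho(V_j,V_{j'})\ge t_j/4$ whenever $j'\ge j+2$.

\subsubsection{Proof of Theorem \ref{th:pad}}

The upper bound is in Proposition \ref{pr:risk}. The global lower bound is \eqref{eq:local} with $\eta_0=1/2$. To prove \eqref{eq:local}, set
$$K=2P,\qquad h_j=\frac{t_j}{32K},\qquad U_j=V_j\cap\Big\{\Big|\eta_0-\frac12\Big|\le\frac{\omega}{128K}\Big\}.$$
We keep only the indices $j$ of one parity, chosen to carry at least half of $\sum_jt_j\mu(U_j)$.

\paragraph{The clusters}
By separability, there is a Borel subset of $U_j$ of mass at least $\mu(U_j)/2$, and a measurable map from it to a finite set that moves points by at most $h_j$. Apply the definition of $\pad(\Omega,t_j/8)$ to the image measure and take preimages. We obtain a finite family $\mathcal A_j$ of Borel subsets of $U_j$ with
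\begin{itemize}
\item diameters at most $t_j/8+2h_j$,
\item mutual distances at least $t_j/(8K)-2h_j=2h_j$,
\item total mass at least $\mu(U_j)/4$.
\end{itemize}
For $A\in\mathcal A_j$, put $h_A=h_j$ and $\varphi_A=(h_A-\rho(\cdot,A))_+$. Any two distinct clusters, in the same slice or not, satisfy $\rho(A,A')\ge h_A+h_{A'}$. The sets $\{\varphi_A>0\}$ are therefore disjoint.

\paragraph{The hypercube}
For signs $\sigma=(\sigma_A)$, let $\eta_\sigma=\eta_0+\frac12\sum_A\sigma_A\varphi_A$. If $\varphi_A(x)>0$ and $\varphi_{A'}(y)>0$ with $A\ne A'$, then
$$\varphi_A(x)+\varphi_{A'}(y)\le h_A+h_{A'}-\rho(A,A')+\rho(x,y)\le\rho(x,y).$$
Hence $\sum_A\sigma_A\varphi_A$ is $1$-Lipschitz. So $\eta_\sigma$ belongs to $\mathcal F_1$, and its values lie in $[1/5,4/5]$.

Let $A\in\mathcal A_j$. On $\{\varphi_A>0\}$ we have $\omega\ge t_j/2-h_j\ge h_j$, which shows that $|\eta_\sigma-\eta_0|\le\omega$. On $A$ we have $|\eta_0-1/2|\le h_j/4$, which shows that
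\begin{equation}\label{eq:sign}
\sigma_A(\eta_\sigma-1/2)\ge h_j/4\quad\text{on }A .
\end{equation}

\paragraph{Lower bound on the risk}
As $t_j/8+3h_j<t_j/2$, the set $\{\varphi_A>0\}$ lies in $B(x,t_j/2)$ for any $x\in A$. By \eqref{eq:kl} and \eqref{eq:slice}, two sample laws that differ only in $\sigma_A$ have divergence at most $28h_j^2/t_j^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, every estimator of $\sigma_A$ thus errs with probability at least $1/4$. Using \eqref{eq:sign}, the average excess risk of any classifier is at least
$$\sum_A\frac{h_A}{8}\mu(A)\gtrsim\frac1K\sum_{j\ge0}t_j\mu(U_j).$$
This proves \eqref{eq:local}. \qed

\subsubsection{Proof of Theorem \ref{th:nsc}}

It is clear that i) implies ii).

\paragraph{Proof that ii) implies iii)}
Suppose that \textbf{A1} fails for the constant $K$, as witnessed by $\nu,r,N$. A maximal $1/K$-separated subset of $\mathcal F_{K/r}$ in $L^1(\nu)$ has fewer than $e^{N/K}$ elements. It approximates every function in $\mathcal F_{1/r}$ within $1/K$. The constants $i/K$, $0\le i\le K$, are $1/K$-separated, so $N>K$.

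Take $n=\lfloor N/2\rfloor$ and $L=1/r$. Lemma \ref{le:erm} gives
$$\delta_n(\nu,L)\lesssim\frac1K+\sqrt{\frac{N}{Kn}}\lesssim\frac1{\sqrt K}.$$
On the other hand, $n\nu(B(x,r))\le1/2$ for all $x$. So $\omega\equiv1$, and $W_n(\widehat\Phi_n;\nu,L)\gtrsim1$ by Proposition \ref{pr:risk}. This proves $\pi(\Omega)\gtrsim\sqrt K$. If \textbf{A1} fails for every $K$, it also contradicts ii).

\paragraph{Proof that iii) implies i): choice of slices}
Assume \textbf{A1} with the constant $K$. We show that $\delta_n(\mu,1)\gtrsim K^{-3}\int\omega\,d\mu$.

Call $j$ good if $m_j>0$ and $\max(m_{j-1},m_{j+1})\le8m_j$. Every other index satisfies $m_j\le(m_{j-1}+m_{j+1})/8$. These other indices therefore contribute at most a fraction $5/16$ of $\sum_jt_jm_j$. Hence there is a set $J$ of good indices, all congruent modulo $3$, such that
\begin{equation}\label{eq:J}
\sum_{j\in J}t_jm_j\ge\frac15\int\omega\,d\mu .
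\end{equation}
For $j\in J$, let $\chi_j=(1-4\rho(\cdot,V_j)/t_j)_+$. The set $\{\chi_j>0\}$ lies in $V_{j-1}\cup V_j\cup V_{j+1}$. These sets are thus disjoint, and $\mu(\chi_j>0)\le17m_j$.

\paragraph{The prior}
Let $\nu_j=\mu(\cdot\mid V_j)$ and $N_j=nt_j^2m_j/4$. A ball of radius $t_j/4$ that meets $V_j$ is contained in a ball of \eqref{eq:slice}, so its $\nu_j$-mass is at most $1/N_j$. There is therefore a finite family $\mathcal G_j\subset\mathcal F_{4K/t_j}$, $1/K$-separated in $L^1(\nu_j)$, with
$$\log|\mathcal G_j|\ge\max(N_j/K,\ \log16).$$
Indeed, we use \textbf{A1} if $e^{N_j/K}\ge16$, and the constants $i/K$ otherwise.

Let $Q=16K$, $\mathcal U=\{1/Q,2/Q,\dots,1\}$ and $\tau_j=t_j/(200K)$. Draw all the $f_j\in\mathcal G_j$ and $u_j\in\mathcal U$ uniformly and independently, and set
$$\eta=\frac12+\sum_{j\in J}\tau_j\chi_j\,(f_j-u_j).$$
Each summand is $1/25$-Lipschitz, and at most one is nonzero at any point. Thus $\eta\in\mathcal F_1$, and $|\eta-1/2|\le1/200$.

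\paragraph{The risk on one slice}
Fix a classifier and an index $j\in J$. Condition on the parameters of the other slices. For each $u\in\mathcal U$, draw an independent $n$-sample with parameters $(f_j,u)$, and let $\Phi_u$ be the classifier trained on it. Define an estimator of $f_j$ by
$$\hat f=\frac1Q\sum_{u\in\mathcal U}\Phi_u .$$
By \eqref{eq:kl}, the joint laws of these $Q$ samples under two values of $f_j$ have divergence at most
$$Qn\cdot17m_j\cdot7\tau_j^2\le\frac{N_j}{4K}\le\frac14\log|\mathcal G_j|.$$
By Fano's inequality, $\|\hat f-f_j\|_{L^1(\nu_j)}\ge1/(2K)$ with probability at least $1/2$. Hence
\begin{equation}\label{eq:fano}
\EE\|\hat f-f_j\|_{L^1(\nu_j)}\ge4/Q .
\end{equation}
At each point, $Q^{-1}\sum_u\one_{\{f_j>u\}}$ is within $1/Q$ of $f_j$, and at most two values of $u$ satisfy $|f_j-u|<1/Q$. Consequently,
$$|\hat f-f_j|\le\frac3Q+\sum_{u\in\mathcal U}|f_j-u|\,\one\{\Phi_u\ne\one_{\{f_j>u\}}\}.$$
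Combined with \eqref{eq:fano}, this yields
$$\frac1Q\sum_{u\in\mathcal U}\EE\int|f_j-u|\,\one\{\Phi_u\ne\one_{\{f_j>u\}}\}\,d\nu_j\ge\frac1{Q^2}.$$
On $V_j$ we have $2\eta-1=2\tau_j(f_j-u_j)$. So $V_j$ contributes at least $2\tau_jm_j/Q^2\gtrsim K^{-3}t_jm_j$ to the average excess risk. Summing over $J$ and using \eqref{eq:J} and Proposition \ref{pr:risk}, we obtain $\pi(\Omega)\lesssim K^3$. \qed

\subsection{Proof of Proposition \ref{pr:risk}}

Fix $x$, and write $\omega=\omega(x)$, $\hat k=\hat k(x)$ and $\Delta=|\eta(x)-1/2|$.

\paragraph{Upper bound}
If $\Delta<4\omega$, the right side of \eqref{eq:point} exceeds $1$. Otherwise $\omega\le1/8$, and $k=\lfloor1/(2\omega^2)\rfloor$ satisfies $\omega\le k^{-1/2}\le2\omega$. By \eqref{eq:omega}, the number of sample points in $B(x,\omega)$ has mean at least $\omega^{-2}\ge2k$. By Chernoff's bound, it is at least $k$ except with probability $e^{-1/(8\omega^2)}$.

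On this event, $\hat k\ge k$ and $D_{\hat k}(x)\le\hat k^{-1/2}\le2\omega\le\Delta/2$. Conditionally on the inputs, Hoeffding's inequality bounds the probability of a wrong vote by
$$e^{-2k(\Delta/2)^2}\le e^{-\Delta^2/(8\omega^2)}.$$
This proves \eqref{eq:point}. Since $\Delta e^{-\Delta^2/(8\omega^2)}\lesssim\omega$, integration gives $W_n(\widehat\Phi_n;\mu,1)\lesssim\int\omega\,d\mu$.

\paragraph{Lower bound}
Take $\eta(\cdot)=1/2+\omega(\cdot)/4$. If $\hat k\ge4/\omega^2$, then $B(x,\omega/2)$ contains at least $4/\omega^2$ sample points. Letting $t\uparrow\omega$ in \eqref{eq:omega} shows that their expected number is at most $1/\omega^2$. Hence $\hat k<4/\omega^2$ with probability at least $3/4$.

Condition on inputs for which this holds, and put $a_i=\eta(X_{(i)}(x))-1/2\in(0,1/4]$. Either $\hat k=1$, or $a_i\le(\omega+\hat k^{-1/2})/4$ for all $i\le\hat k$. In both cases $\sum_{i\le\hat k}a_i^2\le9/16$. With fair labels, the vote would be $0$ with probability at least $1/2$. The Cauchy--Schwarz inequality then shows that its actual probability is at least
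$$\frac14\prod_{i\le\hat k}(1-4a_i^2)\ge\frac14e^{-5}.$$
A vote $0$ costs $\omega/2$. Integrating over $x$ ends the proof. \qed

\subsection{Proof of Theorem \ref{th:non}}

Let $T=n^2$ and $M=2nT$. Equip $Z=(\{1,\dots,M\}\times\{-1,1\})^T$ with the distance $\rho_0=\sqrt{\mathrm{Ham}/T}$, where $\mathrm{Ham}$ is the Hamming distance. Coding each symbol by a basis vector embeds $Z$ isometrically in a Euclidean space. By Dvoretzky's theorem, or by Lemma \ref{le:minor} with $h_0(n)=|Z|$, we may assume that $Z\subset\Omega$ and $\rho_0\le\rho\le2\rho_0$ on $Z$.

For an array of signs $\sigma=(\sigma_{b,i})_{b\le T,\,i\le M}$, define a law for $(X,Y)$ as follows. Draw a fair label $Y$ and independent uniform indices $i_1,\dots,i_T$, and set
$$X=\big(i_b,(2Y-1)\sigma_{b,i_b}\big)_{b\le T}.$$
Let $\mu_\sigma$ be the law of $X$, let $A_0,A_1$ be the supports of the two classes, and let $\mathcal M=\{\mu_\sigma\}$.

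\paragraph{Unknown marginal law}
Points of $A_0$ and $A_1$ differ in every coordinate, so $\rho(A_0,A_1)\ge1$. The labels are thus generated by $\min(1,\rho(\cdot,A_0))\in\mathcal F_1$, and the Bayes risk is zero.

Let $\sigma$ be uniform. With probability at least $1-nT/M=1/2$, no index $i_b$ of the test point occurs in the same coordinate $b$ in the sample. Given indices with this property, the signs $\sigma_{b,i_b}$ are fair and independent of the sample. Then $Y$ is independent of $(X,\mathcal S_n)$. Every classifier therefore has average risk at least $1/4$.

\paragraph{Known marginal law}
Let $\eta\in\mathcal F_1$, let $X$ be uniform on $A_y$, and let $a_y$ be a median of $\eta(X)$. Let $D$ be the Hamming distance from $X$ to $A_y\cap\{\eta\le a_y\}$. The Efron--Stein inequality gives $\mathrm{Var}(D)\le T/2$. Since $\PP(D=0)\ge1/2$, it follows that $\EE D\le\sqrt T$. Hence
$$\EE(\eta(X)-a_y)_+\le2\,\EE\sqrt{D/T}\le2T^{-1/4}=2n^{-1/2}.$$
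The negative part is bounded in the same way. Lemma \ref{le:erm}, applied to four classifiers that are constant on $A_0$ and on $A_1$, gives $\delta_n(\mu_\sigma,1)\lesssim n^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{th:norm}}

The upper bound follows from Theorem \ref{th:pad} and Example \ref{ex:pad}. Let $I=[-1,1]^d$, let $\lambda$ be the uniform law on $I$, and let $\mathbb B$ be the unit ball.

\paragraph{Choice of coordinates}
We choose coordinates such that $I\subset\mathbb B$, and set $v=(\mathrm{vol}\,\mathbb B/\mathrm{vol}\,I)^{1/d}\ge1$. By John's theorem, we can place $\mathbb B$ between the Euclidean balls of radii $\sqrt d$ and $d$. This gives $v\lesssim\sqrt d$.

For a $1$-unconditional norm we use Lozanovskii's argument instead. Rescale the axes so that $(1,\dots,1)$ maximizes $\prod_i|x_i|$ on $\mathbb B$. Then $I\subset\mathbb B$. The hyperplane $\sum_ix_i=d$ is the only one that supports $\{x>0:\prod_ix_i\ge1\}$ at this point, so it separates this set from $\mathbb B$. Therefore $\mathbb B\subset\{\|x\|_1\le d\}$ and $v^d\le d^d/d!\le e^d$.

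\paragraph{Proof of i)}
We have $\lambda(B(x,t))\le(vt)^d$, so $\omega\ge n^{-1/(2+d)}/v$. By Proposition \ref{pr:risk},
$$W_n(\widehat\Phi_n;\lambda,1)\gtrsim n^{-1/(2+d)}/v .$$
Since $I\subset\mathbb B$, every $\eta\in\mathcal F_1$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Split $I$ into $q^d$ equal cubes. On each of them, use a rescaled copy of the class of Lemma \ref{le:haar}, with $\ell=1/q$. The product class has VC dimension at most $q^d\mathcal V_d$, and Lemma \ref{le:erm} yields
$$\delta_n(\lambda,1)\lesssim\frac1{qd}+\sqrt{\frac{q^d\mathcal V_d}{n}} .$$
Note that $d^2\mathcal V_d\le C^d$. For $n\ge C^d$, take $q=\lfloor(n/(d^2\mathcal V_d))^{1/(2+d)}\rfloor$. Then $\delta_n(\lambda,1)\lesssim n^{-1/(2+d)}/d$. The ratio of the two risks is at least $cd/v$, as claimed.

\paragraph{Proof of ii)}
As $W_n\ge\delta_n$, we may assume that $d$ is large. Normalize the norm as $\|x\|=d^{-1/p}\|x\|_p$, so that $\|x\|_1/d\le\|x\|\le\|x\|_\infty$. Let $X,X'$ be independent with law $\lambda$. For $s\in[0,1]$,
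$$\PP(|X_1-X_1'|>s)=(1-s/2)^2=\PP(|X_1|>s)+s^2/4 .$$
Consider the empirical tail functions of $(|X_i|)_{i\le d}$ and of $(|X_i-X'_i|)_{i\le d}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, both are uniformly within $1/25$ of their means, except with probability $4e^{-2d/625}$. On this event $\|X\|\ge1/2-1/25>1/4$, and for $p<\infty$,
$$\|X-X'\|^p-\|X\|^p\ge\int_0^1ps^{p-1}\Big(\frac{s^2}4-\frac2{25}\Big)ds\ge\frac1{12}-\frac2{25}>0 .$$
For $p=\infty$, taking $s=1$ gives $\|X-X'\|>1\ge\|X\|$.

Lemma \ref{le:hub} thus applies with $o=0$, $r=1/4$ and $n=\lfloor e^{2d/625}/4\rfloor$. For the law $\mu$ of that lemma, every rule \eqref{eq:nn} has $W_n(\Phi;\mu,4)\ge1/64$. Now take the class of Lemma \ref{le:haar} and allow an arbitrary label at $0$. Lemma \ref{le:erm} gives
$$\delta_n(\mu,4)\lesssim\frac1d+\sqrt{\frac{\mathcal V_d+1}n}\lesssim\frac1d .$$
This ends the proof. \qed

\subsection{Proof of Theorem \ref{th:graph}}

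The upper bound follows from Theorem \ref{th:pad} and Example \ref{ex:pad}. For the lower bound, we may assume that $h=h(G)$ is large. Let $m\in\{h-2,h-1\}$ be even. Let $\Gamma$ be a $3$-regular graph on $m$ vertices whose spectral gap is at least a universal constant (see \cite{HLW}). Let $\lambda$ be the uniform law on $\Gamma$, and set
$$r=\lfloor(\log_3m)/4\rfloor,\qquad n=\lfloor\sqrt m\rfloor .$$
Truncate the distance of $\Gamma$ at $2r$, and add a point $o$ at distance $r$ from every vertex. This defines a metric $\rho_0$. By Lemma \ref{le:minor}, we may place it in $G$ with $\rho_0\le\rho\le\frac32\rho_0$.

At most $3^{2r}\le\sqrt m$ vertices of $\Gamma$ are at $\rho_0$-distance less than $2r$ from a given vertex $x$. All the others are farther from $x$ than $o$ is, for $\rho$. Lemma \ref{le:hub} applies, and every rule \eqref{eq:nn} has $W_n(\Phi;\mu,1/r)\ge1/64$.

A function $\eta\in\mathcal F_{1/r}$ varies by at most $3/(2r)$ along an edge of $\Gamma$. The spectral gap gives $\mathrm{Var}_\lambda(\eta)\lesssim r^{-2}$. Apply Lemma \ref{le:erm} to the classifiers that are constant on $\Gamma$, with either label at $o$. We obtain
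$$\delta_n(\mu,1/r)\lesssim\frac1r+\frac1{\sqrt n}\lesssim\frac1{\log h},$$
which ends the proof. \qed

\subsection{Proof of Theorem \ref{th:A}}

Under property A, $\sup_{r\le1/L}\pad(G,r)=o(1/L)$, and Theorem \ref{th:pad} gives the first claim.

Suppose now that uniform local amenability fails for some $R\ge1$ and $\epsilon\le1$. For each $S$, there is a nonempty finite set $F$ in which no subset $E$ of diameter at most $S$ satisfies the required inequality. We show that $F$ carries few slowly varying functions, by an argument in the spirit of \cite{RW}.

\paragraph{Counting eigenvalues}
Join two points of $F$ when their distance is at most $R$. The degrees of this graph are bounded by some $D$ that depends only on $G$ and $R$. Let $\mathcal L$ be its combinatorial Laplacian, and let $\mathsf P=\mathrm{Id}-\mathcal L/(2D)$. The matrix $\mathsf P$ is symmetric, stochastic and positive semidefinite. Put $\kappa=\epsilon^2/(8D^2)$.

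Every set $E\subset F$ of diameter at most $S$ has at least $\epsilon|E|$ outgoing edges. By the Dirichlet form of Cheeger's inequality, $\langle\mathsf Pg,g\rangle\le(1-2\kappa)\|g\|_2^2$ whenever the support of $g$ has diameter at most $S$. Let $t=\lfloor S/(2R)\rfloor$. Paths of $t$ steps from $x$ stay in $B(x,tR)$, so $\mathsf P^t(x,x)\le(1-2\kappa)^t$. Let $H\ge1$ be the number of eigenvalues of $\mathsf P$ in $[1-\kappa,1]$. Taking the trace of $\mathsf P^t$ gives
$$\frac H{|F|}\le\Big(\frac{1-2\kappa}{1-\kappa}\Big)^t\longrightarrow0\qquad\text{as }S\to\infty .$$

\paragraph{Comparison of the risks}
Fix $L\le1$. Let $b$ be the largest cardinality of a ball of radius $1/L$ in $G$. Let $\mu$ be uniform on $F$, and $n=\lfloor|F|/(2b)\rfloor$. Then $\omega\equiv1$, so $W_n(\widehat\Phi_n;\mu,L)\gtrsim1$. Also $H/n\to0$ as $S\to\infty$.

For $\eta\in\mathcal F_L$ we have $\langle(\mathrm{Id}-\mathsf P)\eta,\eta\rangle_{L^2(\mu)}\le L^2R^2$. So $\eta$ is within $LR/\sqrt\kappa$ of the span of the top $H$ eigenfunctions $\psi_1,\dots,\psi_H$, which we take orthonormal in $L^2(\mu)$. Estimate the coefficient of $\psi_k$ by $n^{-1}\sum_iY_i\psi_k(X_i)$, whose variance is at most $1/n$. By \eqref{eq:plug},
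$$\delta_n(\mu,L)\le2\sqrt{L^2R^2/\kappa+H/n}.$$
Letting $S\to\infty$ gives $\pi(G,L)\gtrsim\sqrt\kappa/(RL)$. \qed

\subsection{Technical results}

The first lemma collects the standard bounds for plug-in rules and for empirical risk minimization; see \cite{BBL}.

\begin{lemma}\label{le:erm}
For any measurable function $g$,
\begin{equation}\label{eq:plug}
\mathcal E(\one_{\{g>1/2\}})\le2\|g-\eta\|_{L^1(\mu)} .
\end{equation}
If $\mathcal C$ is a finite class of classifiers with VC dimension $\mathcal V$, then $\mathcal V\le\log_2|\mathcal C|$ and
$$\delta_n(\mu,L)\le\sup_{\eta\in\mathcal F_L}\min_{\Psi\in\mathcal C}\mathcal E(\Psi)+C\sqrt{\mathcal V/n}.$$
\end{lemma}

The second lemma uses a hub, that is, a point which is a nearest neighbor of most other points. The same mechanism underlies the counterexamples to consistency in \cite{CG,Pestov}.

\begin{lemma}\label{le:hub}
Let $o\in\Omega$, and let $X,X'$ be independent with law $\lambda$. Assume that
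$$\PP\big(\rho(X,X')\le\rho(X,o)\big)\le1/n\qquad\text{and}\qquad\PP\big(\rho(X,o)\ge r\big)\ge1/2 .$$
Let $\mu$ be the mixture of the point mass at $o$, with weight $7/8$, and of $\lambda$, with weight $1/8$. Then every rule \eqref{eq:nn} satisfies $W_n(\Phi;\mu,1/r)\ge1/64$.
\end{lemma}

\begin{proof}
Take $\eta=\min(1,\rho(\cdot,o)/r)$, and suppose that the test point $X$ is drawn from $\lambda$. Consider three bad events:
\begin{itemize}
\item $\rho(X,o)<r$, which has probability at most $1/2$;
\item some sample point drawn from $\lambda$ is at least as close to $X$ as $o$ is, which has probability at most $1/8$;
\item more than $n/2$ sample points are drawn from $\lambda$, which has probability at most $1/4$.
\end{itemize}
With probability at least $1/8$, none of them occurs. Then $\eta(X)=1$, while the first $\lceil n/2\rceil$ neighbors are copies of $o$ with label $0$. They carry at least half of the weight, so $\Phi(X)=0$.
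\end{proof}

\begin{lemma}\label{le:minor}
Let $G$ be a finite graph and $(Z,\rho_0)$ a metric space with $|Z|\le h(G)$. One can choose edge lengths and identify $Z$ with a set of vertices so that $\rho_0\le\rho\le\frac32\rho_0$ on $Z$.
\end{lemma}

\begin{proof}
Take disjoint, connected and pairwise adjacent vertex sets $(G_z)_{z\in Z}$, and identify $z$ with a vertex of $G_z$. Give length $\epsilon$ to the edges inside each $G_z$, and length $\rho_0(z,z')$ to the edges between $G_z$ and $G_{z'}$. Give every other edge a length greater than $\mathrm{diam}\,Z$. The triangle inequality for $\rho_0$ yields $\rho_0\le\rho\le\rho_0+\epsilon|G|$ on $Z$. It remains to take $\epsilon$ small.
\end{proof}

The last lemma is the source of the factor $d$. Approximating a set of small perimeter by a low degree expansion is an idea from \cite{KOS}. We apply it to the level sets of $\eta$, in the Haar basis.

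\begin{lemma}\label{le:haar}
There is a finite class $\mathcal C_d$ of classifiers on $I=[-1,1]^d$, with VC dimension at most
$$\mathcal V_d=Cd\log(2d)\,e^{d/625},$$
that has the following property. If the marginal law $\lambda$ is uniform and $\eta$ is $\ell$-Lipschitz for $\|\cdot\|_\infty$, then $\min_{\Psi\in\mathcal C_d}\mathcal E(\Psi)\lesssim\ell/d$.
\end{lemma}

\begin{proof}
\textit{The class.} In the Haar basis of $[-1,1]$, give level $0$ to the constant function. For $j\ge0$, give level $j+1$ to the $2^j$ wavelets whose supports have length $2^{1-j}$. The level of a tensor product is the sum of the levels of its factors. For $\gamma\in(0,1/2)$, let $\mathcal H$ be the span of the products of level at most $\gamma d$. The generating function of the levels in one variable is $(1-z)/(1-2z)$. Taking $z=\gamma$ gives
$$\dim\mathcal H\le\Big(\gamma^{-\gamma}\,\frac{1-\gamma}{1-2\gamma}\Big)^d .$$
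We fix a universal $\gamma$ for which this is at most $e^{d/625}$.

Let $\mathcal C_d$ consist of the strict majority votes of $d$ classifiers of the form $\one_{\{g>1/2\}}$, with $g\in\mathcal H$. This class is finite, since the functions in $\mathcal H$ are constant on the cells of a fixed grid. It contains both constant classifiers. By Sauer's lemma, it induces at most $(em/\dim\mathcal H)^{d\dim\mathcal H}$ labelings on $m\ge\dim\mathcal H$ points. This gives the bound on its VC dimension.

\medskip\noindent
\textit{Level sets.} Let $g_u=\one_{\{\eta>u\}}$, and let $\Pi$ be the orthogonal projection of $L^2(\lambda)$ onto $\mathcal H$. Let $E_{i,j}$ average the $i$th coordinate over dyadic intervals of length $2^{1-j}$. It is the projection onto the products whose $i$th factor has level at most $j$. By Parseval's identity,
$$\|g_u-\Pi g_u\|_2^2\le\frac1{\gamma d}\sum_{i=1}^d\sum_{j\ge0}\|g_u-E_{i,j}g_u\|_2^2 .$$
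Let $X\sim\lambda$, and obtain $X^{i,j}$ by resampling its $i$th coordinate within its dyadic interval. Since $g_u$ is an indicator,
$$\|g_u-E_{i,j}g_u\|_2^2=\tfrac12\,\EE|g_u(X)-g_u(X^{i,j})| .$$
The integral of the right side over $u\in\RR$ is
$$\tfrac12\,\EE|\eta(X)-\eta(X^{i,j})|\le2^{-j}\,\EE|\partial_i\eta(X)| .$$
By Rademacher's theorem, $\sum_i|\partial_i\eta|\le\ell$ almost everywhere. With $b_u=\one_{\{\Pi g_u>1/2\}}$, we obtain
\begin{equation}\label{eq:levels}
\int_\RR\lambda(b_u\ne g_u)\,du\le4\int_\RR\|g_u-\Pi g_u\|_2^2\,du\le\frac{8\ell}{\gamma d}.
\end{equation}

\noindent
\textit{Reconstruction.} If $\eta$ does not take the value $1/2$ on $I$, the Bayes classifier is constant. Otherwise, $\eta$ takes its values in $[a,a+4\ell]$, where $a=1/2-2\ell$. Let $w=4\ell/d$, let $U$ be uniform on $[0,1]$, and put
$$u_s=a+(s-U)w\quad(1\le s\le d),\qquad\tilde\eta=a+w\sum_{s=1}^db_{u_s}.$$
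We have $|\eta-a-w\sum_sg_{u_s}|\le w$. Averaging over $U$ and using \eqref{eq:levels}, we find a value of $U$ for which
$$\|\tilde\eta-\eta\|_{L^1(\lambda)}\le w+\frac{8\ell}{\gamma d}.$$
Finally, $\one_{\{\tilde\eta>1/2\}}$ is the strict majority vote of the $b_{u_s}$, so it belongs to $\mathcal C_d$. Inequality \eqref{eq:plug} concludes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 2007.

\bibitem{BDFM} A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. \emph{NeurIPS}, 2019.

\bibitem{BLP} S. Ben-David, T. Lu and D. P\'al. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. \emph{COLT}, 2008.

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.

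\bibitem{BNSWW} J. Brodzki, G. A. Niblo, J. \v{S}pakula, R. Willett and N. Wright. Uniform local amenability. \emph{J. Noncommut. Geom.} 7, 2013.

\bibitem{CBS} T. I. Cannings, T. B. Berrett and R. J. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. \emph{Ann. Statist.} 48, 2020.

\bibitem{CG} F. C\'erou and A. Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.} 10, 2006.

\bibitem{CD} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{NIPS}, 2014.

\bibitem{CTWY} X. Chen, R. Tessera, X. Wang and G. Yu. Metric sparsification and operator norm localization. \emph{Adv. Math.} 218, 2008.

\bibitem{CF} J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. \emph{STOC}, 2025.

\bibitem{DP} S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.

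\bibitem{Elek} G. Elek. Uniform local amenability implies Property A. \emph{Proc. Amer. Math. Soc.} 149, 2021.

\bibitem{GKM} S. Gadat, T. Klein and C. Marteau. Classification with the nearest neighbor rule in general finite dimensional spaces: necessary and sufficient conditions. arXiv:1411.0894, 2014.

\bibitem{Gaiffas} S. Ga\"iffas. Convergence rates for pointwise curve estimation with a degenerate design. \emph{Math. Methods Statist.} 14, 2005.

\bibitem{GKL} A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. \emph{FOCS}, 2003.

\bibitem{GPWW} L. Gy\"orfi, V. G. Pestov, H. Walk and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.

\bibitem{KOS} A. R. Klivans, R. O'Donnell and R. A. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

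\bibitem{Kpotufe} S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. \emph{NIPS}, 2011.

\bibitem{LS} U. Lang and T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. \emph{Int. Math. Res. Not.}, 2005.

\bibitem{LN} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.} 160, 2005.

\bibitem{Meister} A. Meister. Optimal classification and nonparametric regression for functional data. \emph{Bernoulli} 22, 2016.

\bibitem{NS} A. Naor and L. Silberman. Poincar\'e inequalities, embeddings, and wild groups. \emph{Compos. Math.} 147, 2011.

\bibitem{Pestov} V. G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058, 2025.

\bibitem{Preiss} D. Preiss. Dimension of metrics and differentiation of measures. In \emph{General Topology and its Relations to Modern Analysis and Algebra V}. Heldermann, 1983.

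\bibitem{RW} J. Roe and R. Willett. Ghostbusting and property A. \emph{J. Funct. Anal.} 266, 2014.

\bibitem{SZ} J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. \emph{Bernoulli} 30, 2024.

\bibitem{Stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5, 1977.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Yang} Y. Yang. Minimax nonparametric classification. Part I: rates of convergence. \emph{IEEE Trans. Inform. Theory} 45, 1999.

\bibitem{ZL} P. Zhao and L. Lai. Minimax rate optimal adaptive nearest neighbor classification and regression. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\end{thebibliography}
\end{document}
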